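# Adaptive Sensing and Communication of Parallel Gaussian Sources: An Inverse-Square Law at High Sensing Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor must spend energy to measure a source before it can compress it. This paper studies how much sensing energy is needed to approach Shannon's distortion-rate function. Independent memoryless Gaussian sources are observed through linear measurements in Gaussian noise, each costing energy proportional to its precision, and are reproduced under mean squared error. Block length, computation and the number of adaptive rounds are unrestricted. With measurements fixed in advance, the distortion exceeds Shannon's function by a term of order $1/E$, where $E$ is the average sensing energy per sample. It is shown that, at every fixed positive rate, the optimal excess with adaptive measurements is of order $1/E^2$ as $E\to\infty$. The asymptotic upper and lower bounds agree up to a universal constant factor, for arbitrary variances and sensing costs. The gain requires measurements that combine samples: adaptive sensing of individual samples improves the coefficient of $1/E$ by a factor of at most $\pi/2$. When sensing and transmission over shared Gaussian channels draw on one fixed budget, a sensing cost $\eta\to0$ causes an excess distortion of order $\eta^{2/3}$, compared with $\eta^{1/2}$ without adaptation.

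**Index Terms.** Wireless sensor networks, adaptive sensing, remote source coding, rate-distortion theory.

## I. Introduction

A battery-powered sensor pays to acquire and process a signal, and pays again to transmit it. Processing and transmission can have comparable costs [2]. Liu, Simeone and Erkip [1] included the cost of sensing in the rate-distortion problem for parallel Gaussian sources. They charged a fixed energy per noiselessly acquired sample, optimized the allocation of energy and rate, and suggested studying costs that depend on the rate and the target distortion.

Suppose that accuracy itself costs energy. The standard design measures each sample of a source of variance $\sigma^2$ with noise variance $1/E$, estimates the source, and compresses the estimate at $R$ nats per sample. Its distortion is [3], [4]

$$
\sigma^2e^{-2R}+\frac{1-e^{-2R}}{\sigma^{-2}+E}. \tag{1}
$$

Each part of this design is optimal on its own. No adaptive policy estimates a Gaussian source more accurately with the same energy, and no code makes better use of these measurements. We show that the second term of (1) is nevertheless not of the optimal order. A sensor can do much better by letting the search for a codeword decide what it measures next.

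### A. Contributions

We consider independent memoryless Gaussian sources and the adaptive linear measurement model of [5], with an average energy constraint. Only measurement energy is charged, and delay is unrestricted. Following [1], we study both separate budgets for sensing and communication and a joint budget.

For the separate problem, we determine the excess over Shannon's distortion-rate function at any fixed $R>0$ as $E\to\infty$, up to a universal constant factor. It is of order $E^{-2}$. Thus the energy needed to come within $\delta$ of Shannon's function is of order $\delta^{-1/2}$ rather than $\delta^{-1}$. No ordering of the variances or costs is assumed. We also prove that a sensor that reads one sample at a time still needs energy of order $\delta^{-1}$, however it adapts.

For the joint problem, with channels shared by all sources, we determine the excess distortion up to a universal factor as the sensing costs tend to zero. The converse covers arbitrary joint source-channel codes. We do not determine the exact constants in either problem.

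### B. Related Work

The closest earlier results are those of Dobrushin and Tsybakov [3] and Wolf and Ziv [4], which solve the problem for a given observation channel. Later work treats finite block lengths [6], non-Gaussian sources [7] and optimized linear samplers [8]. In these works the observation mechanism does not react to the observed values. Acquisition costs appear in [1], [9], [10], and costly actions that control side information in [11].

Adaptive linear measurements without a rate constraint are studied in [5], [12]. Spending more observations on close decisions is a classical idea of sequential analysis [13], and data-dependent sampling times can save communication [14]. Here the quantizer must also approach the rate-distortion limit, so the decision is among exponentially many codewords. We are not aware of an earlier improvement on the order $1/E$ in (1).

Our construction uses several known ideas. Codewords are drawn from a posterior, as in the likelihood encoder [15], and are fixed bit by bit, as in polar source coding [16]. The resulting random symbols are communicated by the strong functional representation lemma [17]. Measurement directions are chosen by Cuculescu's construction for matrix martingales [18], and estimates are transferred from an ideal process by the relative entropy method [19].

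Section II defines the two problems. Sections III and IV treat the separate and joint problems, and Section V concludes. The main proofs are in the appendices.

## II. Problem Formulation

There are $Q$ independent sources $X^{(i)}\sim\mathcal N(0,\sigma_i^2I_n)$ with sensing costs $\epsilon_i>0$. We write $X$ for their concatenation and $\Sigma$ for its covariance. The sensor makes an arbitrary finite number of measurements. At step $t$ it chooses a source $i_t$ and a vector $a_t\in\mathbb R^n$ as functions of the earlier observations, and obtains

$$
Y_t=\langle a_t,X^{(i_t)}\rangle+Z_t
$$

at energy $\epsilon_{i_t}|a_t|^2$. The noises $Z_t$ are independent standard Gaussians. Sensing is *nonadaptive* if all $(i_t,a_t)$ are fixed in advance. It is *sample-by-sample* if each $a_t$ is a multiple of a coordinate vector, possibly chosen adaptively. The distortion is $\frac1n\mathbb E|X-\hat X|^2$, and rates are in nats.

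### A. Separate Sensing/Communication

The sensor sends a function of its observations that takes at most $e^{nR}$ values, and its expected sensing energy is at most $nE$. Let $D(E,R)$ be the infimum of the distortion over all $n$ and all such codes. Let $D_{\rm s}(E,R)$ be the infimum over the codes that are sample-by-sample or nonadaptive.

For $R>0$, reverse water-filling [20] defines the water level $w$ and Shannon's function $D_0$ by

$$
R=\sum_i\frac12\ln^+\frac{\sigma_i^2}{w},\qquad D_0(R)=\sum_i\min(w,\sigma_i^2).
$$

Source $i$ is *active* if $\sigma_i^2>w$. Define

$$
\kappa_i=\Big(\frac1w-\frac1{\sigma_i^2}\Big)^+,\qquad
\Gamma_1=\Big(\sum_i(\epsilon_i\kappa_i)^{1/2}\Big)^2,\qquad
\Gamma_2=\Big(\sum_i(\epsilon_i\kappa_i)^{2/3}\Big)^3 .
$$

### B. Joint Sensing/Communication

The sensor now has $n\tau$ uses of each of finitely many parallel Gaussian channels, without feedback. The channel inputs are arbitrary functions of the observations. Unlike in the second problem of [1], any source may use any channel. Let $\mathsf C(P)$ be the water-filling capacity per source sample at transmit energy $P$ per source sample. It is concave and has a positive continuous derivative for $P>0$.

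The sensing costs are $\eta\epsilon_i$, and the expected total energy is at most $nB$. Let $D_{\rm J}(B,\eta)$ be the infimum of the distortion.

**Remark 1.** Regard each $a_t$ as a vector in $\mathbb R^{nQ}$, and call $J=\sum_ta_ta_t^\top$ the *added precision*. For any adaptive policy, Bayes' rule shows that $X$ given the observations is $\mathcal N(\mu,S)$, where

$$
S^{-1}=\Sigma^{-1}+J,\qquad \mu=S\sum_ta_tY_t. \tag{2}
$$

Since $S_{rr}\ge1/(S^{-1})_{rr}$, Jensen's inequality shows that adaptation cannot reduce the estimation error. Any gain from adaptation is therefore due to the rate constraint.

## III. Separate Sensing and Communication

### A. Adaptive Linear Measurements

We begin with a converse that holds at every energy. Let $\varphi(x)=x-\ln(1+x)$.

**Proposition 1.** *For all $E\ge0$ and $R>0$,*

$$
D(E,R)-D_0(R)\ \ge\ w\min_{\gamma_i\ge0,\ \sum_i\epsilon_i\gamma_i\le E}\ \sum_i\varphi\Big(\frac{\kappa_i}{\sigma_i^{-2}+\gamma_i}\Big).
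$$

*Proof.* The actual system is compared with one whose reconstruction error is exactly Gaussian. See Appendix A. ∎

Since $\varphi(x)\sim x^2/2$, this bound is of order $E^{-2}$. Our main result is that this order is attained.

**Proposition 2.** *There is a universal constant $c_1$ such that, for every $Q$, all variances and costs, and every fixed $R>0$,*

$$
\frac{w\Gamma_2}{2}\le\liminf_{E\to\infty}E^2\big(D(E,R)-D_0(R)\big)\le\limsup_{E\to\infty}E^2\big(D(E,R)-D_0(R)\big)\le c_1w\Gamma_2 .
$$

*The upper bound is achieved with the reverse water-filling rates, by giving source $i$ a share of the energy proportional to $(\epsilon_i\kappa_i)^{2/3}$.*

*Proof.* The lower bound follows from Proposition 1 and Hölder's inequality. The upper bound is proved in Appendix B. ∎

The following informal picture explains the exponent. Measure a block of about $E$ samples uniformly, and then fix the codeword gradually through random hashed bits. While the posterior on codewords is diffuse, measurement noise averages out and hardly affects the next bit. The noise matters only along the directions of codewords that have acquired appreciable posterior weight. A martingale argument shows that there are few such directions, so the sensor can afford to measure them precisely.

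Up to logarithms, the whole block then loses $1/E$ nats, or $1/E^2$ per sample. A preliminary layer of hashing on short blocks removes the logarithms.

### B. Sample-by-Sample Measurements

The directions used above involve many samples. The next result shows that combining samples is necessary.

**Proposition 3.** *For every fixed $R>0$,*

$$
\frac2\pi\,w\Gamma_1\le\liminf_{E\to\infty}E\big(D_{\rm s}(E,R)-D_0(R)\big)\le\limsup_{E\to\infty}E\big(D_{\rm s}(E,R)-D_0(R)\big)\le w\Gamma_1 .
$$

*The upper bound is achieved by nonadaptive measurements of individual samples.*

*Proof.* See Appendix A. ∎

Propositions 1–3 and monotonicity in $E$ give the following.

**Corollary 1.** *Fix the sources, the costs and $R>0$. As $\delta\to0$, the least sensing energy needed for distortion $D_0(R)+\delta$ is $\Theta(\delta^{-1/2})$. With sample-by-sample or nonadaptive sensing it is $\Theta(\delta^{-1})$.*

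## IV. Joint Sensing and Communication: The Low Sensing Cost Case

Write $f\simeq g$ if the lower and upper limits of $f/g$ lie between two positive universal constants.

**Proposition 4.** *Fix $B>0$, and let $R=\mathsf C(B)$ and $\mathsf C'=\mathsf C'(B)$. As $\eta\to0$,*

$$
D_{\rm J}(B,\eta)-D_0(R)\simeq w\,\Gamma_2^{1/3}(\mathsf C'\eta)^{2/3}.
$$

*If sensing must be sample-by-sample or nonadaptive, the right side becomes $w\,\Gamma_1^{1/2}(\mathsf C'\eta)^{1/2}$.*

*Proof.* A system that spends $\eta E$ per sample on sensing conveys at most $\mathsf C(B-\eta E)\le R-\mathsf C'\eta E$ nats of mutual information per sample. With $\Delta$ as in (3) of Appendix A, its distortion satisfies

$$
D-D_0(R)\ge2w(\Delta+\mathsf C'\eta E).
$$

Only sequences with $\Delta\to0$ need to be considered. For these, (7) gives $\Delta\ge(1-o(1))\Gamma_2/(4E^2)$. In the restricted case, (8) gives $\Delta\ge(1-o(1))\Gamma_1/(\pi E)$. Minimizing over $E$ proves the lower bounds.

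For the upper bounds, repeat a code from Proposition 2 or 3 and protect the messages by a channel code of rate approaching $\mathsf C(B-\eta E)$. Both upper bounds hold uniformly for rates just below $R$, as their proofs show. Since $D_0'(R)=-2w$, the excess distortions are at most $1+o(1)$ times

$$
2w\mathsf C'\eta E+c_1w\Gamma_2/E^2\qquad\text{and}\qquad 2w\mathsf C'\eta E+w\Gamma_1/E .
$$

Take $E=(\Gamma_2/(\mathsf C'\eta))^{1/3}$ and $E=(\Gamma_1/(\mathsf C'\eta))^{1/2}$, respectively. ∎

The adaptive design thus has both a smaller distortion and a smaller sensing expenditure, of order $\eta^{2/3}$ instead of $\eta^{1/2}$.

## V. Conclusions

For parallel Gaussian sources whose linear measurements cost energy proportional to precision, we showed that the distortion at a fixed rate approaches Shannon's function as the inverse square of the sensing energy. Reaching this order requires both adaptation and measurements that combine samples. The construction uses very long blocks and many rounds, and is not computationally efficient. Open questions include the exact constant in Proposition 2, the best order with a bounded number of rounds, and the extension to non-Gaussian sources.

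## Appendix A: Proofs of Propositions 1 and 3

### A. Overview of the Proof

Fix $R>0$ and its water level $w$. Consider any system with observations $Y$, in which the destination receives a possibly random function $M$ of $Y$ and outputs $c=c(M)$. Let $D$ be its distortion and $E$ its sensing energy per sample at costs $\epsilon_i$. Put

$$
\Delta=\frac1nI(Y;M)-R+\frac{D-D_0(R)}{2w}. \tag{3}
$$

In the separate problem, $D-D_0(R)\ge2w\Delta$. We show that $n\Delta$ dominates a divergence between two Gaussian posteriors. Its covariance part gives Proposition 1, and its mean part gives Proposition 3.

### B. Comparing the Posteriors

Index the $nQ$ coordinates by $r$, and let $\sigma_r^2$ and $\kappa_r$ be the parameters of the corresponding source. Put $D_r=\min(w,\sigma_r^2)$ and $c_r'=c_rD_r/w$. Let $P$ be the actual law of $(X,Y,M)$. Define $P^*$ as follows: $M$ has its actual marginal law, $X$ given $M$ is $\mathcal N(c',\operatorname{diag}D_r)$, and $Y$ is obtained by running the sensing policy on $X$. The sensing kernel cancels in $dP/dP^*$, so

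$$
\mathrm{KL}(P\|P^*)=I(Y;M)-nR+\frac12\sum_r\Big(\frac{\mathbb E(X_r-c'_r)^2}{D_r}-1\Big)\le n\Delta. \tag{4}
$$

Indeed, each summand is at most $(\mathbb E(X_r-c_r)^2-D_r)/w$. For active coordinates this is an equality. For the others it follows by expanding the square and using $\sigma_r^2\le w$.

Let $\mathsf K=\operatorname{diag}\kappa_r$ and $u=c/w-\mathsf K\mu$. Given $(Y,M)$, the law of $X$ under $P$ is $\mathcal N(\mu,S)$ from (2). Under $P^*$ it is Gaussian with precision $S^{-1}+\mathsf K$ and mean $\mu+(S^{-1}+\mathsf K)^{-1}u$. The chain rule gives

$$
2n\Delta\ge\mathbb E\operatorname{tr}\varphi(\mathsf K^{1/2}S\mathsf K^{1/2})+\mathbb E\,u^\top(S^{-1}+\mathsf K)^{-1}u. \tag{5}
$$

Let $\gamma_i$ be the average of $\mathbb EJ_{rr}$ over the coordinates of source $i$, so that $\sum_i\epsilon_i\gamma_i=E$. Because $\varphi$ is convex and increasing on $[0,\infty)$, the trace in (5) is at least

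$$
\sum_r\varphi(\kappa_rS_{rr})\ge\sum_r\varphi\big(\kappa_r/(\sigma_r^{-2}+J_{rr})\big).
$$

The last summand is convex in $J_{rr}$. Therefore

$$
2\Delta\ge\sum_i\varphi\big(\kappa_i/(\sigma_i^{-2}+\gamma_i)\big), \tag{6}
$$

which proves Proposition 1. Along any sequence of systems with $\Delta\to0$, (6) forces $\gamma_i\to\infty$ for every active source. Hölder's inequality gives $\sum_{i\text{ active}}\kappa_i^2/\gamma_i^2\ge\Gamma_2/E^2$, and hence

$$
\liminf E^2\Delta\ge\Gamma_2/4. \tag{7}
$$

### C. Diagonal Precision

For sample-by-sample sensing, $J$ is diagonal. For nonadaptive sensing, it is diagonal after a fixed rotation of each source. Consider a sequence of such systems with $\Delta\to0$. Fix an active source $i$, and let $r=r(i)$ be a uniformly random coordinate of that source.

Under $P^*$ the coordinates of $X$ are independent given $M$. By (4) and superadditivity of divergence, the laws of $(c_r,X_r)$ under $P$ and $P^*$ have divergence at most $\Delta$. Their total variation distance therefore tends to zero. Under $P^*$, $X_r$ is $c_r$ plus independent $\mathcal N(0,w)$ noise, while under $P$ it is $\mathcal N(0,\sigma_i^2)$. Characteristic functions show that $(c_r,X_r)$ converges in law to $(c_\infty,c_\infty+Z)$, where $c_\infty\sim\mathcal N(0,\sigma_i^2-w)$ and $Z\sim\mathcal N(0,w)$ are independent.

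Also $\mathbb E\varphi(\kappa_iS_{rr})\le2\Delta$, so $X_r-\mu_r\to0$ in probability. Thus $u_r$ converges in law to $c_\infty/w-\kappa_i(c_\infty+Z)$, which is $\mathcal N(0,\kappa_i)$. Consequently $\liminf(\mathbb E|u_r|)^2\ge2\kappa_i/\pi$. The second term of (5) and the Cauchy–Schwarz inequality give

$$
2\Delta\ge\sum_{i\text{ active}}\frac{(\mathbb E|u_{r(i)}|)^2}{1/w+\gamma_i}\ge(1-o(1))\frac2\pi\sum_{i\text{ active}}\frac{\kappa_i}{\gamma_i}\ge(1-o(1))\frac{2\Gamma_1}{\pi E}. \tag{8}
$$

This proves the lower bound of Proposition 3.

For the upper bound, measure each sample of active source $i$ with precision $\gamma_i$ and use rate $\frac12\ln(\sigma_i^2/w)$. By (1), its distortion is at most $w+w\kappa_i/\gamma_i$. Choosing $\gamma_i\propto(\kappa_i/\epsilon_i)^{1/2}$ gives a total excess of at most $w\Gamma_1/E$, for every $E>0$ and $R>0$. ∎

## Appendix B: Proof of Proposition 2

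### A. Overview of the Proof

Subsection B reduces code design to the design of a process that alternates measurements with random symbols. Subsection C gives two martingale estimates, which Subsection D uses to select a codeword with a logarithmic loss. Subsections E and F remove that loss, and Subsection G fixes the rate and allocates the energy.

Until Subsection G there is one source with unit sensing cost. Adding a precision matrix $A\succeq0$ then costs $\operatorname{tr}A$, by measuring along its eigenvectors. The symbols $\lesssim$ and $\asymp$ hide universal constants. We write $|v|_S^2=v^\top Sv$, and $\|A\|$ for the operator norm.

We use three standard facts [21].

- *Poincaré inequality:* if $X\sim\mathcal N(\mu,S)$, then $\operatorname{Var}g(X)\le\mathbb E|\nabla g|_S^2$.
- *Gaussian concentration:* if also $|\nabla g|_S\le2$, then $\mathbb Ee^{t(g-\mathbb Eg)}\le e^{2t^2}$ for all real $t$.
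- *Entropy inequality:* for any two laws, $\mathbb E_Pg\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^g$.

### B. Staged Schemes

A *staged scheme* is a fixed finite sequence of steps of three kinds: drawing fresh public randomness, making a measurement, and emitting a discrete symbol $V_i$ drawn from a law $P_i(\cdot\mid\text{history})$. The *history* consists of the outcomes of all earlier steps. Measurement vectors may depend on it and may be zero. Given the history, $X$ is still Gaussian, with parameters (2).

A *reference law* $\nu$ assigns probabilities to each symbol given the *public past*, which consists of the earlier symbols and public randomness. The *rate* of the scheme is

$$
\mathbb E\sum_i\ln\frac{P_i(V_i\mid\text{history})}{\nu(V_i\mid\text{public past})}.
$$

The reconstruction is a function of the symbols and the public randomness.

**Lemma 1.** *Suppose that a staged scheme has finite energy, rate and distortion per sample. Then codes as in Section II-A exceed these three values by arbitrarily small amounts.*

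*Proof.* The conditional strong functional representation lemma [17, Theorem 1 and (2)] states the following. If $I=I(A;V\mid U)<\infty$, there is a $W$ independent of $(A,U)$ such that $V$ can be generated as a function of $(A,U,W)$ and

$$
H(V\mid U,W)\le I+O(1+\ln(1+I)).
$$

Run $L$ independent copies of the scheme in step. At each symbol step, apply this result with a fresh $W$, taking $A$ to be the $L$ histories, $U$ their public parts and $V$ the $L$ symbols. The joint law of the source and the histories is unchanged. The mutual information is at most $L$ times the corresponding term of the rate. Hence the entropy of all symbols, given all public randomness and all the $W$'s, is at most $L$ times the rate plus $o(L)$.

For each value of this shared randomness, the sensing policy and encoder are deterministic. By Carathéodory's theorem, time sharing among at most four values gives the same average energy, entropy and distortion. Repeat this system many times, index the typical symbol sequences, and reconstruct zero for atypical ones. By Cauchy–Schwarz, the atypical event adds a vanishing distortion per sample. ∎

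Consider a part of a scheme that starts at a history $\mathcal H$ and ends by emitting a symbol $K$. Suppose that $K$ has law $q$ under the reference law. Its *regret* with respect to a target law $\pi(X)$ is

$$
\text{rate}-\mathbb E\ln\frac{\pi_K(X)}{q_K}\ \ge\ \mathbb E\,\mathrm{KL}\big(P_{K\mid X,\mathcal H}\,\|\,\pi(X)\big). \tag{9}
$$

To see the inequality, observe that the rate is the conditional divergence, given $(X,\mathcal H)$, from the process in which symbols are drawn from $\nu$. By data processing it is at least $\mathbb E\,\mathrm{KL}(P_{K\mid X,\mathcal H}\|q)$.

### C. Two Martingale Estimates

To produce a *hashed bit* of a random index $K$, draw fresh public independent uniform signs $(s_k)$, one for each index. Then draw $U\in\{\pm1\}$ with conditional mean $s_K/2$. If $p$ is the current posterior of $K$, the predicted mean of $U$ and the new posterior are

$$
h=\frac12\sum_ks_kp_k,\qquad p_k'=p_k\,\frac{1+Us_k/2}{1+Uh}. \tag{10}
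$$

If $K$ lies in a finite set $\mathcal K$, the union and Bhattacharyya bounds show that after $T$ bits

$$
\mathbb E(1-\max_kp_k)\le|\mathcal K|\rho^T,\qquad \rho=(2+\sqrt3)/4<1. \tag{11}
$$

**Lemma 2.** *Let $G\ge0$ be continuous and nondecreasing on $[0,1]$, with $G(x)/x^2$ bounded and nonincreasing. Suppose that hashed bits of $K\in\mathcal K$ are revealed, possibly interleaved with other observations. If $p^{(j)}$ is the posterior just before bit $j$, then*

$$
\sum_j\mathbb E\sum_k\big(1-p^{(j)}_k\big)\,G\big(p^{(j)}_k\big)\lesssim\int_0^1\frac{G(x)}{x^2}\,dx .
$$

*Proof.* Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(x)=G(x)/(x^2(1-x))$. Then $\Phi(1)$ is the integral in the statement. By convexity, $\sum_k\Phi(p_k)$ is a submartingale with values in $[0,\Phi(1)]$.

In (10) we have $p'_k\le3p_k$ and $1-p'_k\le3(1-p_k)$. Thus $\Phi''\ge\Phi''(p_k)/27$ between $p_k$ and $p'_k$. Averaging over the bit and the signs gives

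$$
\mathbb E(p_k'-p_k)^2=p_k^2\,\mathbb E_s\frac{(s_k/2-h)^2}{1-h^2}\ge\frac14p_k^2(1-p_k)^2 .
$$

The expected increase of $\Phi(p_k)$ at this step is therefore at least $(1-p_k)G(p_k)/216$. Sum over $k$ and $j$. ∎

In particular, with $a(p)=\sum_kp_k^2(1-p_k)$, we have $\sum_j\mathbb E\,a(p^{(j)})\lesssim1$.

The next lemma is a finite-dimensional form of Cuculescu's construction [18].

**Lemma 3.** *Let $\lambda>0$. From matrices $C_1,C_2,\ldots\succeq0$ one can compute, causally in $t$, subspaces $\mathcal V_{t,1}\supseteq\mathcal V_{t,2}\supseteq\cdots$ that are nondecreasing in $t$ and have the following properties.*

1. *If $x\perp\mathcal V_{t,i}$, then $x^\top C_tx\le2^i\lambda|x|^2$. Also $\mathcal V_{t,i}=\{0\}$ if $2^i\lambda\ge\max_{t'\le t}\|C_{t'}\|$.*
2. *If $(C_t)$ is adapted to $(\mathcal F_t)$ and $C_t\preceq2\,\mathbb E[ff^\top\mid\mathcal F_t]$ for a random vector with $|f|^2\le F$, then $\mathbb E\dim\mathcal V_{t,i}\le4F/(2^i\lambda)$.*

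*Proof.* Fix $i$ and start with $\mathcal W_{0,i}=\{0\}$. Compress $C_t$ to $\mathcal W_{t-1,i}^\perp$, and let $\mathcal U_t$ be the span of the eigenvectors with eigenvalue above $2^i\lambda$. Set $\mathcal W_{t,i}=\mathcal W_{t-1,i}\oplus\mathcal U_t$. Under the hypothesis of part 2,

$$
2^i\lambda\dim\mathcal U_t\le2\,\mathbb E\big[\,|\mathrm{proj}_{\mathcal U_t}f|^2\mid\mathcal F_t\big].
$$

The spaces $\mathcal U_t$ are orthogonal, so $\mathbb E\dim\mathcal W_{t,i}\le2F/(2^i\lambda)$. Take $\mathcal V_{t,i}=\sum_{i'\ge i}\mathcal W_{t,i'}$. ∎

We suppress $t$ from now on. Let $\mathcal V_0$ be the whole space, let $\Pi_i$ project onto $\mathcal V_i\cap\mathcal V_{i+1}^\perp$, and put $\Omega_\alpha=\sum_{i\ge0}2^{\alpha i}\Pi_i$ for $\alpha>0$. This matrix is nondecreasing in time, and

$$
\|\Pi_iC\Pi_i\|\le2^{i+1}\lambda,\qquad\operatorname{tr}(\Omega_\alpha-I)\le\sum_{i\ge1}2^{\alpha i}\dim\mathcal V_i. \tag{12}
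$$

### D. Selecting a Codeword

**Lemma 4.** *Fix a history, a finite set $\mathcal K$ and a publicly known positive law $q$ on $\mathcal K$. Suppose that the history determines a target*

$$
\pi_k(x)\propto\exp(\alpha_k+\langle f_k,x\rangle),
$$

*where $|f_k|^2\le F$ and the $f_k$ span a space of dimension at most $d$, with $d\ge2$. There is a staged procedure that emits $K\in\mathcal K$, with reference marginal $q$, whose conditional expected energy and regret satisfy*

$$
\text{energy}\lesssim dF\ln d,\qquad\text{regret}\lesssim\frac{\ln^2d}{d}.
$$

*Its sequence of step types depends only on $d$ and $|\mathcal K|$.*

*Proof.* If $F=0$, no measurement is needed. Otherwise, project $X$ onto the span of the $f_k$ and rescale so that $F=1$. This divides energies by $F$. Choose $T$ with $|\mathcal K|\rho^T\le1/d$.

*Step 1: the procedure.* The symbols are $U_1,\ldots,U_T,K$. Under the reference law, $K\sim q$ and the $U_j$ are hashed bits of $K$. Define an ideal law $P^*$ under which $K\sim\pi(X)$, the $U_j$ are hashed bits of $K$, and measurements follow the rule given next. Let

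$$
p_k=P^*(K=k\mid\text{history}),\qquad C=\sum_kp_kf_kf_k^\top .
$$

First add precision $I$. Before each bit, feed $C$ to Lemma 3 with $\lambda=1/d$, and raise the precision added by this procedure to $\Omega_1$. Recompute $C$ and repeat until the subspaces do not change. The number of repetitions is bounded in terms of $d$, and unused steps are filled with zero measurements.

Under the actual law $P$, the sensor then draws the signs, and draws the bit from its $P^*$-law given the history. After $T$ bits it draws $K$ from $p$.

There is one exception. Let $\mathcal L$ be the likelihood ratio $dP^*/dP$ of the history, which is defined recursively along with the rule. Once $\mathcal L<1/2$, all further measurements are cancelled.

The ratio of the ideal and reference probabilities of the symbols is $\pi_K(X)/q_K$. The regret therefore equals $\mathrm{KL}(P\|P^*)$, computed on $X$ and the full history.

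*Step 2: moments.* Fix a history containing $j$ bits, and let $\pi^j(x)$ be $\pi(x)$ updated by those bits through (10). In Steps 2 and 3, expectations and $L^r$ norms refer to the Gaussian posterior $\mathcal N(\mu,S)$, where $S\preceq I$.

The $P^*$-posterior of $X$ has a density $\psi$ with respect to this Gaussian law, proportional to the ideal probability of the $j$ bits given $x$. Hence $p_k=\mathbb E[\psi\pi^j_k]$. Writing $\bar f^j=\sum_k\pi_k^jf_k$, we have

$$
\nabla\ln\psi=\bar f^j-\bar f^0,\qquad\nabla\ln\pi_k^j=f_k-\bar f^j .
$$

Both gradients have norm at most $2$. Concentration and $\mathbb E\psi=1$ give $\exp\mathbb E\ln\psi\asymp1$. Jensen's inequality, Cauchy–Schwarz and concentration then give $p_k\asymp\exp\mathbb E\ln\pi^j_k$. Consequently

$$
\|\psi\|_2\lesssim1,\quad\|\pi_k^j\|_4\lesssim p_k,\quad\|1/\pi_k^j\|_4\lesssim1/p_k,\quad\|1-\pi_k^j\|_4\lesssim1-p_k, \tag{13}
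$$

where the last bound follows by summing the second over the other indices. It follows that

$$
\mathbb E\,\mathrm{KL}(p\,\|\,\pi^j(X))\lesssim1-\max_kp_k. \tag{14}
$$

Indeed, a maximizing index contributes at most $p_k\mathbb E[(1-\pi_k^j)/\pi_k^j]\lesssim1-p_k$, and each other index $l$ contributes at most a constant times $p_l$.

*Step 3: the cost of one bit.* Suppose that measurements have not been cancelled. Just before a bit, $S\preceq\Omega_1^{-1}$. By (12),

$$
\|C^{1/2}SC^{1/2}\|\le\sum_i2^{-i}\|\Pi_iC\Pi_i\|\le b:=\frac{2\lceil\log_2d\rceil}{d}.
$$

Equivalently, $|\sum_lz_lf_l|_S^2\le b\sum_lz_l^2/p_l$ for all real $z_l$. Apply this to

$$
\nabla\pi_k^j=\pi_k^j(1-\pi_k^j)f_k-\pi_k^j\sum_{l\ne k}\pi_l^jf_l .
$$

With (13) it gives $\mathbb E|\nabla\pi_k^j|_S^2\lesssim b\,p_k(1-p_k)$. The direct bound $|\nabla\pi_k^j|\le2\pi_k^j(1-\pi_k^j)$ gives $\mathbb E|\nabla\pi_k^j|_S^2\lesssim p_k^2(1-p_k)$.

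Since $p_k-\mathbb E\pi_k^j=\operatorname{Cov}(\psi,\pi_k^j)$, the Poincaré inequality yields

$$
\mathbb E(\pi_k^j-p_k)^2\lesssim\operatorname{Var}\pi_k^j\lesssim(1-p_k)\,p_k\min(p_k,b).
$$

Two laws on $\{\pm1\}$ with means $h'$ and $h$ have chi-square divergence $(h'-h)^2/(1-h^2)$, which bounds their relative entropy. Averaging over the fresh signs, the contribution of this bit to $\mathrm{KL}(P\|P^*)$ is thus at most

$$
\frac13\sum_k\mathbb E(\pi_k^j-p_k)^2\lesssim\sum_k(1-p_k)\,p_k\min(p_k,b). \tag{15}
$$

*Step 4: summation.* Let $t^*$ be the time of cancellation, or the time of the last bit if there is no cancellation. At histories before $t^*$ we have $dP/dP^*\le2$. Thus nonnegative costs determined at those histories have expectation at most twice their $P^*$-expectation.

Under $P^*$, $p$ is the exact posterior of $K$ and $C=\mathbb E^*[f_Kf_K^\top\mid\text{history}]$. Lemma 3 and (12) bound the energy by $O(d\ln d)$.

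Measurements and signs contribute nothing to the divergence, since their laws given $X$ and the history agree under $P$ and $P^*$. By (15) and Lemma 2, the divergence $\Lambda^*$ accumulated up to $t^*$ satisfies

$$
\Lambda^*\lesssim\int_0^1\min(1,b/x)\,dx\lesssim\frac{\ln^2d}{d}.
$$

Since $\mathbb E\mathcal L_{t^*}=1$, data processing gives

$$
\Lambda^*\ge\mathbb E[\mathcal L_{t^*}-1-\ln\mathcal L_{t^*}]\ge(\ln2-\tfrac12)\,P(\mathcal L_{t^*}<\tfrac12).
$$

No measurements follow $t^*$. The remaining symbols are distributed as $K\sim p$ together with hashed bits of $K$, so their conditional divergence is the left side of (14). Cancellation therefore contributes $O(\Lambda^*)$. On the complementary event the contribution is $O(\mathbb E^*(1-\max_kp_k))$, with $p$ taken after $T$ bits. This is $O(1/d)$ by (11). ∎

### E. The Two-Layer Construction

**Lemma 5.** *Consider one source of variance $\sigma^2$. Let $0<w<\sigma^2$ and $\kappa=1/w-1/\sigma^2$. For all sufficiently large $\gamma$ there is a staged scheme with energy $O(\kappa\gamma)$ per sample whose rate $r$ and distortion $D$ per sample satisfy*

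$$
r+\frac D{2w}\le\frac12\ln\frac{\sigma^2}w+\frac12+O(\gamma^{-2}).
$$

*The implied constants are universal. The threshold on $\gamma$ is uniform for $w$ in compact subsets of $(0,\sigma^2)$.*

This subsection describes the scheme, and the next proves the bounds. Replacing $X$ by $\sqrt\kappa X$, we may assume that $\kappa=1$, that is, $w=\sigma^2/(1+\sigma^2)$. Set

$$
\ell=\lceil\ln\gamma\rceil,\qquad N_0=\ell^2,\qquad m=\ell^{24},\qquad N=mN_0,\qquad T=m\ell^4 .
$$

The notation $\tilde O$ hides powers of $\ell$ and constants that are locally bounded in $\sigma^2$. The scheme handles many *blocks* of $N$ samples, each made of $m$ *sub-blocks* of $N_0$ samples. We omit the block index when discussing one block.

*Candidates.* Initially add precision $\gamma I$, and let $\mu^0$ be the resulting posterior mean. Enumerate the grid $\gamma^{-3}\mathbb Z^N$ as $(y_k)$. Let $q$ be the law of a $\mathcal N(0,(1+\sigma^2)I)$ vector rounded to this grid. Index $k$ is reconstructed as $wy_k$.

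Let $\mathcal K$ consist of the indices for which $f_k=y_k-\mu^0$ has norm at most $2\sqrt{N_0}$ on every sub-block. Then $|f_k|^2\le F:=4N$, and each sub-block has $e^{O(\ell^3)}$ candidates. For $k\in\mathcal K$ put

$$
\pi_k(x)=\frac{q_ke^{-|x-wy_k|^2/(2w)}}{\mathcal Z(x)}\ \propto\ \exp(\alpha_k+\langle f_k,x\rangle),
$$

where $\mathcal Z$ normalizes the law and $\alpha_k$ does not depend on $x$.

Each block will emit $T$ bits and then an index $K$. Its reference law is that of $K\sim q$ and its hashed bits, and so does not involve $\mu^0$. Under its ideal law $P^*$, the pair $(X,\mu^0)$ has its true law, $K\sim\pi(X)$, and the bits are hashed bits of $K$. As before, $\pi^j(x)$ denotes the update of $\pi(x)$ by the first $j$ bits. Define the deterministic numbers

$$
\beta_j=N\,\mathbb E^*a(\pi^{j-1}(X))+\frac1N,\qquad d_j=\lceil\gamma\beta_j^{-1/3}\rceil .
$$

Since $1/N\le\beta_j\le2N$, we have $\ln d_j\asymp\ell$. The number of blocks is a common multiple of $d_1,\ldots,d_T$.

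*Stages.* For $j=1,\ldots,T$, perform the following operations.

**(a)** In each block, feed $C=\sum_k\pi_k^{j-1}(\mu^0)f_kf_k^\top$ to Lemma 3 with $\lambda=1$. Raise the precision added initially and in operations (a) to $\gamma\Omega_{3/4}$. The posterior covariance of the block is now at most $\bar S/\gamma$, where $\bar S=\Omega_{3/4}^{-1}$.

**(b)** Draw fresh signs for each block, and define

$$
h(x)=\frac12\sum_ks_k\pi_k^{j-1}(x),\qquad\theta(x)=\operatorname{artanh}h(x).
$$

The ideal law of the next bit is proportional to $e^{u\theta(X)}$, for $u=\pm1$. Using the block's current Gaussian posterior, with mean $\mu$, form

$$
g=\mathbb E[\nabla\theta(X)\mid\text{history}],\qquad\hat\theta(x)=\mathbb E[\theta(X)\mid\text{history}]+\langle g,x-\mu\rangle .
$$

**(c)** Divide the blocks into fixed groups of size $d_j$. For each group in turn, use Lemma 4 to select its vector of next bits $(u_b)$, with target proportional to $\exp\sum_bu_b\hat\theta_b(x_b)$. The reference marginal is the product of the blocks' reference laws for their next bits. The vectors $g_b$ have disjoint supports, so Lemma 4 applies with dimension $d_j$ and squared norm $\sum_b|g_b|^2$.

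After stage $T$, each block draws and emits $K\sim\pi^T(\mu^0)$.

### F. Analysis of the Construction

Write $\bar{\mathbb E}$ for the actual expectation averaged over blocks. Energies and regrets below are per block.

*Step 1: few stages are expensive.* We claim that

$$
\sum_{j=1}^T\beta_j^{2/3}\lesssim N/\ell^3. \tag{16}
$$

Work under $P^*$, and put

$$
\iota=-\ln\pi_K(X),\qquad\chi_j=\sum_{i\le j}\ln(1+U_is_{i,K}/2),\qquad t=\ell^{17}.
$$

The variable $\iota$ is a sum of $m$ i.i.d. nonnegative terms, one per sub-block. Each exceeds $\ell^4$ with probability at most $e^{O(\ell^3)-\ell^4}$. Truncation and Hoeffding's inequality give a deterministic $\iota_0$ such that $|\iota-\iota_0|\le t$ except with probability $O(e^{-\ell^2})$. The terms of $\chi_j$ are i.i.d. and bounded, with a universal mean $c_0>0$. Thus $|\chi_j-jc_0|\le t$ with the same exceptional probability.

Let $\zeta_j=\sum_k\pi_k(X)\prod_{i\le j}(1+U_is_{i,k}/2)$, and let $\zeta'_j$ be the same sum over $k\ne K$. Then

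$$
\pi_K^j(X)=\frac{e^{\chi_j-\iota}}{\zeta_j},\qquad1-\pi_K^j(X)\le e^{\iota-\chi_j}\zeta'_j .
$$

We have $\mathbb E^*[1/\zeta_j]=1$, because $\zeta_j$ is the likelihood ratio of the bits against uniform bits. We have $\mathbb E^*\zeta'_j\le1$, because the signs of the other indices are independent of the bits. By Markov's inequality, both $1/\zeta_j$ and $\zeta_j'$ are at most $e^t$ except with probability $2e^{-t}$. Hence, if $|jc_0-\iota_0|>4t$,

$$
\mathbb E^*a(\pi^j(X))=\mathbb E^*\big[\pi_K^j(X)(1-\pi_K^j(X))\big]=O(e^{-\ell^2})\le N^{-2}.
$$

It follows that $\beta_j\le2/N$ outside a set of $O(\ell^{17})$ stages. Lemma 2 gives $\sum_j\beta_j\lesssim N$. By Hölder's inequality, the left side of (16) is $O(N^{2/3}\ell^{17/3}+TN^{-2/3})$. Since $N=\ell^{26}$ and $T=\ell^{28}$, this proves (16).

*Step 2: the cost of linearization.* Consider one group. Let $\hat\Lambda$ be its regret for the target defined by $\hat\theta$. Let $\hat p_b$ and $p_b$ be the bit laws with means $\tanh\hat\theta_b(X_b)$ and $\tanh\theta_b(X_b)$. The regret for the ideal target $\prod_bp_b$ is

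$$
\hat\Lambda+\mathbb E\sum_b\ln\frac{\hat p_b(U_b)}{p_b(U_b)}
\le2\hat\Lambda+\mathbb E\sum_b\ln\sum_u\frac{\hat p_b(u)^2}{p_b(u)}
\le2\hat\Lambda+\frac43\sum_b\mathbb E(\theta_b-\hat\theta_b)^2 .
$$

The first inequality uses the entropy inequality with base law $\prod_b\hat p_b$, together with (9). The second uses $|h|\le1/2$.

For a symmetric matrix $A$, let $\|A\|_{\bar S}^2=\operatorname{tr}(\bar SA\bar SA)$. This expression is nondecreasing in $\bar S$. Apply the Poincaré inequality to $\theta-\hat\theta$ and then to its gradient, under the posterior used in (b). This gives

$$
\mathbb E(\theta-\hat\theta)^2\le\gamma^{-2}\,\mathbb EH_j,\qquad H_j:=\mathbb E_s\|\nabla^2\theta(X)\|_{\bar S}^2 ,
$$

where $\mathbb E_s$ averages over the signs of stage $j$.

Let $\Lambda$ be the total regret of all stages for the ideal targets. Lemma 4 and (16) yield

$$
\Lambda\lesssim\sum_j\frac{\ell^2}{d_j^2}+\gamma^{-2}\,\bar{\mathbb E}\sum_jH_j\lesssim\gamma^{-2}\Big(N+\bar{\mathbb E}\sum_jH_j\Big). \tag{17}
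$$

*Step 3: transfer to the ideal law.* Since $\bar S\preceq I$ and $|f_k|^2\le4N$, we always have $H_j\lesssim N^2$. Thus (17) already gives $\Lambda=\tilde O(\gamma^{-2})$.

The *record* of a block consists of $X$, $\mu^0$, and its signs and bits from the $T$ stages. Under the actual law, the pairs $(X,\mu^0)$ are i.i.d. across blocks and the signs are fresh. By (9), the chain rule and convexity, the joint law of all records has divergence at most $\Lambda$ per block from the product of their ideal laws. By superadditivity, the marginal divergences also average at most $\Lambda$.

Let $\Psi\ge0$ be a function of the record with a deterministic upper bound of size $\tilde O(1)$. Apply the entropy inequality to $\Psi$ divided by this bound, and use $e^x\le1+2x$ on $[0,1]$. We obtain

$$
\bar{\mathbb E}\Psi\le2\,\mathbb E^*\Psi+\tilde O(\gamma^{-2}). \tag{18}
$$

The quantities $H_j$, $a(\pi^j(X))$ and $\operatorname{tr}\Omega_{3/4}$ are all functions of this kind.

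Let $\mathcal G=\{|X-\mu^0|\le\gamma^{-1/4}\}$. The eighth moment of $|X-\mu^0|$ gives $\Pr(\mathcal G^c)=\tilde O(\gamma^{-2})$. On $\mathcal G$, for large $\gamma$,

$$
\tfrac12\le\pi_k^j(x)/\pi_k^j(x')\le2 \tag{19}
$$

for all $j,k$ and all $x,x'$ on the segment from $\mu^0$ to $X$.

*Step 4: the Hessians.* Fix a stage. Write $p=\pi^{j-1}(X)$ and

$$
v_k=f_k-\sum_lp_lf_l,\qquad A_k=p_kv_kv_k^\top,\qquad \bar A=\sum_kA_k .
$$

Then $|v_k|^2\le4F(1-p_k)^2$ and $\operatorname{tr}\bar A\le2F(1-\sum_kp_k^2)$. Differentiation gives

$$
\nabla h=\frac12\sum_ks_kp_kv_k,\qquad\nabla^2h=\frac12\sum_ks_k(A_k-p_k\bar A),
$$

$$
\nabla^2\theta=\frac{\nabla^2h}{1-h^2}+\frac{2h\,\nabla h\nabla h^\top}{(1-h^2)^2}.
$$

Averaging over the signs, we obtain

$$
\mathbb E_s|\nabla\theta(X)|^2\lesssim F\,a(p), \tag{20}
$$

$$
H_j\lesssim\sum_k\|A_k\|_{\bar S}^2+\|\bar A\|_{\bar S}^2\sum_kp_k^2. \tag{21}
$$

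For the second term of $\nabla^2\theta$ we used

$$
\mathbb E_s|\nabla h|_{\bar S}^4\lesssim\Big(\sum_kp_k\|A_k\|_{\bar S}\Big)^2\le\sum_k\|A_k\|_{\bar S}^2 .
$$

On $\mathcal G$, (19) gives $A_k\preceq\bar A\preceq2C$. For any $0\preceq A\preceq2C$, the matrix $A^{1/2}\Pi_iA^{1/2}$ has trace at most $\operatorname{tr}A$ and, by (12), operator norm at most $2^{i+2}$. The triangle inequality for the Frobenius norm gives

$$
\|A\|_{\bar S}=\|A^{1/2}\bar SA^{1/2}\|_{\rm F}\le\sum_i2^{-3i/4}(2^{i+2}\operatorname{tr}A)^{1/2}\lesssim(\operatorname{tr}A)^{1/2}.
$$

If $A$ has rank one, the same argument gives the better bound

$$
\|A\|_{\bar S}\le\sum_i2^{-3i/4}\min(\operatorname{tr}A,2^{i+2})\lesssim\min\big(\operatorname{tr}A,(\operatorname{tr}A)^{1/4}\big).
$$

With $z=\sum_kp_k^2$ we also have $a(p)\ge z(1-\sqrt z)\ge z(1-z)/2$. Substituting in (21), we find that on $\mathcal G$

$$
H_j\lesssim\sum_k(1-p_k)\min\big\{(Fp_k)^2,(Fp_k)^{1/2}\big\}+F\,a(p).
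$$

Apply Lemma 2 under $P^*$, conditionally on $(X,\mu^0)$. The integral for the first term is at most $F\int_0^\infty\min(1,x^{-3/2})\,dx=3F$. The event $\mathcal G^c$ contributes $\tilde O(\gamma^{-2})$. Thus $\mathbb E^*\sum_jH_j\lesssim N$, and (17) and (18) give

$$
\Lambda\lesssim N/\gamma^2. \tag{22}
$$

*Step 5: the energy.* Under $P^*$, conditionally on $(X,\mu^0)\in\mathcal G$, (19) verifies the hypothesis of part 2 of Lemma 3 with $f=f_K$. By (12), and since $\mathcal G^c$ is negligible,

$$
\mathbb E^*\operatorname{tr}\Omega_{3/4}\lesssim N+F\sum_i2^{-i/4}\lesssim N.
$$

By (18), the initial measurement and operations (a) cost $O(N\gamma)$.

At stage $j$, Jensen's inequality, (20) and (18) give $\bar{\mathbb E}|g|^2\lesssim\beta_j$. By Lemma 4 and (16), operations (c) cost at most a constant times

$$
\sum_jd_j\beta_j\ln d_j\lesssim\gamma\ell\sum_j\beta_j^{2/3}\lesssim N\gamma .
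$$

This proves the energy bound of Lemma 5.

*Step 6: the final index.* Its regret for the target $\pi^T(X)$ is

$$
\Lambda'=\bar{\mathbb E}\,\mathrm{KL}\big(\pi^T(\mu^0)\,\|\,\pi^T(X)\big).
$$

Put $\xi=X-\mu^0$. By Taylor's formula, this divergence is at most the largest variance of $k\mapsto\langle f_k,\xi\rangle$ under $\pi^T(x)$, for $x$ between $\mu^0$ and $X$. By (19), that variance is $O(F|\xi|^2\Psi)$, where

$$
\Psi=\mathbf 1_{\mathcal G^c}+1-\max_k\pi_k^T(X)\le2 .
$$

Since $\ln|\mathcal K|=O(m\ell^3)$ and $T=m\ell^4$, (11) and (18) give $\bar{\mathbb E}\Psi=\tilde O(\gamma^{-2})$. Hölder's inequality now gives

$$
\Lambda'\lesssim F(\mathbb E|\xi|^8)^{1/4}(\bar{\mathbb E}\Psi)^{3/4}=\tilde O(\gamma^{-5/2}). \tag{23}
$$

*Step 7: rate and distortion.* In each block, the product of the ideal-to-reference probability ratios of the bits and the final index is $\pi_K(X)/q_K$. By the definitions of regret and of $\pi$,

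$$
N\Big(r+\frac D{2w}\Big)=\Lambda+\Lambda'-\mathbb E\ln\mathcal Z(X). \tag{24}
$$

The function $\mathcal Z$ factors over sub-blocks, so restrict all vectors to one sub-block. The $\mathcal N(0,(1+\sigma^2)I)$ density at $y$, multiplied by $e^{-|x-wy|^2/(2w)}$, equals

$$
(w/\sigma^2)^{N_0/2}e^{-|x|^2/(2\sigma^2)}
$$

times the $\mathcal N(x,I)$ density at $y$. Every $y$ within $1.9\sqrt{N_0}$ of $\mu^0$ rounds to a candidate. For such $y$, rounding changes $|x-wy|^2/(2w)$ by at most $\tilde O(\gamma^{-3})(1+|x|+|\mu^0|)$. Each sub-block therefore contributes to $-\mathbb E\ln\mathcal Z(X)$ at most

$$
\frac{N_0}2\Big(\ln\frac{\sigma^2}w+1\Big)+\tilde O(\gamma^{-3})-\mathbb E\ln\Pr\big(|Z+\xi|\le1.9\sqrt{N_0}\ \big|\ \xi\big),
$$

where $Z\sim\mathcal N(0,I_{N_0})$ is independent of $\xi$.

When $|\xi|\le1$, the negative logarithm is exponentially small in $N_0=\ell^2$. It is always at most $1+|\xi|^2/2$, since shifting a symmetric set by $\xi$ multiplies its Gaussian measure by at least $e^{-|\xi|^2/2}$. Its expectation is thus $O(\gamma^{-3}+\mathbb E|\xi|^6)=\tilde O(\gamma^{-3})$. Together with (22)–(24), this proves Lemma 5. ∎

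### G. Fixing the Rate and Allocating the Energy

Fix an active source, and let $R_i=\frac12\ln(\sigma_i^2/w)$. Apply Lemma 5 at a level $w'$ near $w$, and write $\delta\asymp\gamma^{-2}$ for its error bound. By Lemma 1 and Shannon's converse, $D\ge\sigma_i^2e^{-2r}$. With $x=r-\frac12\ln(\sigma_i^2/w')$, it follows that

$$
x+\tfrac12(e^{-2x}-1)\le\delta,\qquad D\le w'(1-2x+2\delta)\le\sigma_i^2e^{-2r}+2w'\delta .
$$

For small $\delta$, the first inequality implies $|x|\le2\sqrt\delta$.

Use the two levels $w'=we^{\pm4\sqrt\delta}$. The resulting rates lie on opposite sides of $R_i$ and within $4\sqrt\delta$ of it. Time sharing at average rate $R_i$ cancels the first-order terms of $\sigma_i^2e^{-2r}$. It gives distortion at most $w(1+O(\delta))$, with added precision $O(\kappa_i/\sqrt\delta)$ per sample. The arbitrarily small excesses in Lemma 1 are removed by leaving an arbitrarily small fraction of the samples undescribed.

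Thus, for large $\gamma_i$, energy $\epsilon_i\gamma_i$ and rate $R_i$ suffice for distortion $w+O(w\kappa_i^2/\gamma_i^2)$, with a universal constant. Leave the inactive sources unmeasured, and choose

$$
\epsilon_i\gamma_i=E\,\frac{(\epsilon_i\kappa_i)^{2/3}}{\sum_l(\epsilon_l\kappa_l)^{2/3}} .
$$

The total excess distortion is $O(w\Gamma_2/E^2)$, which proves Proposition 2.

For rates in a sufficiently small interval with right endpoint $R$, the active set does not change. The threshold on $E$ is therefore uniform on that interval, as used in Proposition 4. ∎

## References

[1] X. Liu, O. Simeone, and E. Erkip, "Energy-efficient sensing and communication of parallel Gaussian sources," arXiv:1202.4098, 2012.

[2] K. C. Barr and K. Asanović, "Energy-aware lossless data compression," *ACM Trans. Comput. Syst.*, vol. 24, 2006.

[3] R. Dobrushin and B. Tsybakov, "Information transmission with additional noise," *IRE Trans. Inf. Theory*, vol. 8, 1962.

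[4] J. K. Wolf and J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. Inf. Theory*, vol. 16, 1970.

[5] E. Arias-Castro, E. J. Candès, and M. A. Davenport, "On the fundamental limits of adaptive sensing," arXiv:1111.4646.

[6] V. Kostina and S. Verdú, "Nonasymptotic noisy lossy source coding," arXiv:1401.5125.

[7] K. Eswaran and M. Gastpar, "Remote source coding under Gaussian noise: Dueling roles of power and entropy power," arXiv:1805.06515.

[8] A. Kipnis, Y. C. Eldar, and A. J. Goldsmith, "Fundamental distortion limits of analog-to-digital compression," arXiv:1601.06421.

[9] P. Castiglione, O. Simeone, E. Erkip, and T. Zemen, "Energy management policies for energy-neutral source-channel coding," arXiv:1103.4787.

[10] X. Liu, O. Simeone, and E. Erkip, "Lossy computing of correlated sources with fractional sampling," arXiv:1206.1389.

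[11] T. Weissman and H. H. Permuter, "Source coding with a side information 'vending machine'," arXiv:0904.2311.

[12] G. Braun, S. Pokutta, and Y. Xie, "Info-greedy sequential adaptive compressed sensing," arXiv:1407.0731.

[13] H. Chernoff, "Sequential tests for the mean of a normal distribution," in *Proc. 4th Berkeley Symp. Math. Statist. Probab.*, 1961.

[14] G. Fellouris, "Asymptotically optimal parameter estimation under communication constraints," arXiv:1102.0369.

[15] E. C. Song, P. Cuff, and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[16] S. B. Korada and R. L. Urbanke, "Polar codes are optimal for lossy source coding," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[17] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," arXiv:1701.02827.

[18] I. Cuculescu, "Martingales on von Neumann algebras," *J. Multivariate Anal.*, vol. 1, 1971.

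[19] H.-T. Yau, "Relative entropy and hydrodynamics of Ginzburg-Landau models," *Lett. Math. Phys.*, vol. 22, 1991.

[20] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
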